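\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\newcommand{\I}{\bm{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vech}{\mathrm{vech}}
\newcommand{\uvec}{\mathrm{vec}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Tmap}{\mathcal{T}}
\newcommand{\thhat}{\hat{\theta}}
\newcommand{\phat}{\hat{P}}
\newcommand{\khat}{\hat{K}}
\newcommand{\ahat}{\hat{A}}
\newcommand{\qhat}{\hat{Q}}
\newcommand{\rhat}{\hat{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A short convergence proof for an Adaptive Kalman filter with positive
definite least squares estimates of the noise Covariance matrices}
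\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moghe, Akella and Zanetti proposed an adaptive Kalman filter for linear
time-varying systems that estimates the noise covariance matrices by
minimizing a recursive least squares cost over positive definite matrices with
a Riemannian trust-region solver. A short, self-contained proof of their
convergence theorem is given in this paper. The system is uniformly observable
with bounded dynamics. The noises are Gaussian, with positive definite
covariance matrices that exceed any eigenvalue floor imposed on the estimates.
The solver itself is not analyzed: its minimization errors, which the original
analysis neglects, are assumed to be summable. Under persistent excitation,
with probability one, the estimates converge to their true values, the filter
is exponentially stable, and its state error covariance matrix approaches that
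of the optimal Kalman filter. The main observation is that, apart from the
solver error, a weighted distance between the constrained and the
unconstrained estimates cannot grow while the latter is feasible. When the
floor is positive, the same observation and a maximal inequality give
exponential stability without any excitation.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Kalman filter is the best linear state estimator when the covariance
matrices (CM) of the process and measurement noises are
available~\cite{kalman}. When they are not, an adaptive Kalman filter (AKF)
estimates them from the measurements and uses the estimates in its gain. It
must then be shown that the filter is stable and that it approaches the optimal
one.

Correlation methods estimate the noise CMs from autocovariances that depend on
them linearly~\cite{mehra, belanger, odelson}. Among these, the measurement
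difference autocovariance (MDA) approach eliminates the state from a window of
measurements, and is mean square consistent for linear time-varying (LTV)
systems~\cite{dunik}. A convergent AKF for time-invariant systems was built on
a similar construction in Ref.~\cite{moghe19}. The recursive least squares
(RLS) estimates in these methods need not be symmetric and positive definite
(SPD).

Moghe, Akella and Zanetti~\cite{maz} addressed this by minimizing the RLS cost
over SPD matrices with a Riemannian trust-region (RTR) method. Their main
result is that, under persistent excitation, the noise CM estimates converge in
probability and the state error CM of the AKF converges to the optimal one with
probability one~\cite[Theorems 11 and 13]{maz}. They also state that the AKF is
exponentially stable regardless of excitation~\cite[Proposition 12]{maz}.

Their proof, the only one known to the present author, imports the consistency
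theorem of Ref.~\cite{dunik}, the stability theorem of Ref.~\cite{am}, and a
limit theorem for the Riccati equation from Ref.~\cite{jaz}, and it compares
three covariance sequences. Some of its steps need further argument.
Convergence in probability does not imply that the RLS estimates remain SPD
from some time on, nor does it give a conclusion with probability one. A
constrained recursion that has once departed from the RLS recursion need not
coincide with it again. The stability theorem also requires an upper bound on
the estimates.

In this paper, the main result is proved in three short steps, without those
imported theorems.
\begin{enumerate}
\item The unconstrained RLS estimate converges by the strong law of large
numbers, so it is eventually feasible.
\item From then on, its distance to the constrained estimate stays bounded in
the norm of the information matrix. This norm grows like $\sqrt{k}$, so the
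constrained estimate converges too.
\item The difference between the adaptive and the optimal Riccati sequences
obeys an exact linear recursion, which is stable and has a vanishing input.
\end{enumerate}
The only outside results used are the strong law for independent variables and
the optimality of the Kalman filter. All conclusions hold with probability one.
They require uniform observability, bounded dynamics, and true CMs in the
interior of the feasible set. As in Ref.~\cite{maz}, the RTR iteration is
regarded as a means of minimizing the cost. Its error is neglected there and is
assumed here to be summable. The convergence of that inner iteration is not
proved here, and Remarks~\ref{rm:solver} and~\ref{rm:anchor} compare the two
conventions.

The idea of comparing with the RLS estimate comes from Ref.~\cite{maz}.
Projection in the norm of the information matrix is standard in adaptive
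control~\cite{gs}, where the distance is measured to the true parameter. The
simplification in the second step comes from measuring it to an RLS trajectory
instead, so that the noise cancels. The tools of the third step are classical:
the state error CM serves as a Lyapunov function as in
Refs.~\cite{deyst, jaz}, and identities for the difference of two Riccati
sequences appear, e.g., in Ref.~\cite{desouza}.

Section~\ref{sec:akf} recalls the adaptive filter. Section~\ref{sec:rtr}
defines the constrained estimator and proves the comparison lemma. The main
result is proved in Sections~\ref{sub:cov} and~\ref{sub:state}.
Section~\ref{sub:nope}, which the main result does not use, treats weak or
absent excitation. Section~\ref{sec:conc} concludes.

\medskip
\noindent\textit{Notation:} The Euclidean norm of a vector is $|\cdot|$, the
spectral norm of a matrix is $\|\cdot\|$, and $\preceq$ is the semidefinite
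order. The operator $\uvec$ lists all entries of a matrix, and $\vech$ lists
those on and below the diagonal. The letter $c$ stands for finite constants
that do not depend on any time index.

\section{Adaptive Filter Formulation}\label{sec:akf}

This section restates the construction of Refs.~\cite{dunik, maz} in the form
needed later.

\subsection{Problem Formulation}

Consider, for $k\geq 0$, the system
\begin{equation}\label{eq:sys}
  x_{k+1} = F_k x_k + G_k u_k + w_k, \qquad y_k = H_k x_k + v_k
\end{equation}
with known deterministic matrices, known inputs $u_k$, and mutually independent
noises $w_k\sim\mathcal{N}(0,Q)$ and $v_k\sim\mathcal{N}(0,R)$. Let
$\phi_{i,k}=F_{i-1}\cdots F_k$ and $\phi_{k,k}=\I$. The response to the inputs
can be subtracted from the states and the measurements, so $u_k=0$ is taken
from here on.

\begin{defn}\label{defn:obs}
  The pair $(F_k,H_k)$ is uniformly observable if there are $m\geq 1$ and
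  $\alpha_1,\alpha_2>0$ such that, for all $k$,
  \[
    \alpha_1\I \preceq M_k \triangleq
    \sum_{i=k}^{k+m-1}\phi_{i,k}^T H_i^T H_i\phi_{i,k} \preceq \alpha_2\I .
  \]
\end{defn}

\begin{assum}\label{as:sys}
  The pair $(F_k,H_k)$ is uniformly observable and $F_k$ is bounded. The
  unknown CMs satisfy $Q\succ\epsilon\I$ and $R\succ\epsilon\I$, where
  $\epsilon\geq 0$ is the eigenvalue floor chosen for the estimates.
\end{assum}

The matrices $H_k$ are then bounded, since $H_k^TH_k\preceq M_k$. This is the
setting of Ref.~\cite{maz}. Positive definiteness of $Q$ and $R$ is used in its
Proposition 9, and the floor is the shift of origin in its Remark 8. The bound
on $F_k$ follows from the uniform controllability assumed there, because a
controllability Gramian over two or more steps, as in its Proposition 12,
contains the term $F_kQF_k^T$.

\subsection{Measurement Difference Autocovariance approach}

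Define the least squares estimate of $x_k$ from $m$ measurements, and the
measurement difference, by
\[
  \check{x}_k = M_k^{-1}\sum_{i=k}^{k+m-1}\phi_{i,k}^TH_i^Ty_i, \qquad
  \Z_k = \check{x}_{k-m+1}-F_{k-m}\check{x}_{k-m}\quad (k\geq m).
\]

\begin{prop}\label{prop:window}
  Under Assumption~\ref{as:sys}, $\check{x}_k-x_k$ is a linear combination of
  the noises at times $k,\ldots,k+m-1$, and $\Z_k$ is a linear combination of
  the noises at times $k-m,\ldots,k$. The coefficients depend only on the
  system matrices and are bounded uniformly in $k$.
\end{prop}
\begin{proof}
  Substitute
  $y_i=H_i\phi_{i,k}x_k+v_i+\sum_{j=k}^{i-1}H_i\phi_{i,j+1}w_j$ in
  $\check{x}_k$. The terms containing $x_k$ add up to $x_k$, and the other
  coefficients are bounded because $F_k$, $H_k$ and $M_k^{-1}$ are. The claim
  for $\Z_k$ follows from
  $\Z_{k+m}=(\check{x}_{k+1}-x_{k+1})-F_k(\check{x}_k-x_k)+w_k$.
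\end{proof}

\subsection{Covariance Matrix Estimation}

Fix a number of lags $\ell\geq 0$ and let $L=m+\ell+1$. For $k\geq L$, stack
$\vech(\Z_k\Z_k^T)$ and $\uvec(\Z_k\Z_{k-i}^T)$, $1\leq i\leq\ell$, into a
vector $b_k$. By Proposition~\ref{prop:window}, its mean is a known linear
function of $\theta^*=[\vech(Q)^T,\vech(R)^T]^T$. Hence
\begin{equation}\label{eq:reg}
  b_k = D_k\theta^*+e_k, \qquad E[e_k]=0,
\end{equation}
where $D_k$ is deterministic and bounded. Set $b_k=0$ and $D_k=0$ for $k<L$.
Each $e_k$ is a quadratic polynomial with bounded coefficients in the Gaussian
noises at times $k-L+1,\ldots,k$. Therefore,
\begin{equation}\label{eq:noise}
  \sup_k E|e_k|^4<\infty, \quad\text{and } e_j,e_{j+L},e_{j+2L},\ldots
  \text{ are independent for each } j.
\end{equation}
The constant SPD weight $R_W$ of Ref.~\cite{maz} is absorbed by multiplying
Eq.~\eqref{eq:reg} by $R_W^{-1/2}$, which preserves these properties.

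Given $S_0=\Psi_0^{-1}\succ 0$, the information matrix $S_k$ and the RLS update
$\Tmap_k$ are
\[
  S_k = \Psi_k^{-1} = S_{k-1}+D_k^TD_k, \qquad
  \Tmap_k(\theta) = \Psi_k\left(S_{k-1}\theta+D_k^Tb_k\right).
\]
A sequence $(z_k)_{k\geq N}$ with $z_k=\Tmap_k(z_{k-1})$ for $k>N$ is called an
\emph{RLS trajectory}. It satisfies
$S_k(z_k-\theta^*)=S_{k-1}(z_{k-1}-\theta^*)+D_k^Te_k$, and so
\begin{equation}\label{eq:rls}
  z_k-\theta^* = \Psi_k\Big(S_N(z_N-\theta^*)+\sum_{j=N+1}^k D_j^Te_j\Big).
\end{equation}
As usual, $D_k$ is \emph{persistently excited} if the sums of $D_j^TD_j$ over
windows of some fixed length are uniformly positive definite. The only
consequence needed is that
\begin{equation}\label{eq:pe}
  S_k\succeq \mu k\I \quad\text{for some } \mu>0 \text{ and all } k.
\end{equation}

\subsection{Adaptive Kalman Filter}

Given SPD estimates $\qhat_k$ and $\rhat_k$, the AKF in one-step predictor form
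is $\hat{x}_{k+1}=\ahat_k\hat{x}_k+\khat_ky_k$, where
\begin{equation}\label{eq:akf}
  \begin{split}
    \khat_k &= F_k\phat_kH_k^T(H_k\phat_kH_k^T+\rhat_k)^{-1}, \qquad
    \ahat_k = F_k-\khat_kH_k, \\
    \phat_{k+1} &= \ahat_k\phat_k\ahat_k^T+\khat_k\rhat_k\khat_k^T+\qhat_k .
  \end{split}
\end{equation}
Using $\qhat_{k+1}$ in place of $\qhat_k$ changes none of the proofs. The
matrices $K_k$, $A_k$ and $P_k$ of the optimal filter obey the same equations
with the true $Q$ and $R$. The initial values $\phat_0,P_0\succeq 0$ are
arbitrary. The AKF is \emph{exponentially stable} if
$\hat{\Phi}_{k,j}=\ahat_{k-1}\cdots\ahat_j$ satisfies
$\|\hat{\Phi}_{k,j}\|\leq c\rho^{k-j}$ for some $\rho<1$ and all
$k\geq j\geq 0$. The constants may depend on the sample path.

\section{Positive Definite Least Squares method}\label{sec:rtr}

\subsection{Cost function and stopping criterion}

Identify a vector $\theta$ with the pair of symmetric matrices that it lists.
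Let $\Cset$ be the closed convex set on which both matrices are
$\succeq\epsilon\I$. By Assumption~\ref{as:sys}, $\theta^*$ is an interior
point of $\Cset$. In Ref.~\cite{maz}, the estimate
$\thhat_k=(\qhat_k,\rhat_k)$ is computed by applying the RTR method, in the
interior of $\Cset$, to the cost
\begin{equation}\label{eq:cost}
  J_k(\theta) = \tfrac12|D_k\theta-b_k|^2
  +\tfrac12(\theta-\thhat_{k-1})^TS_{k-1}(\theta-\thhat_{k-1}).
\end{equation}
No stopping criterion is specified there. The following one is adopted here,
and nothing else about the solver is used.

\begin{assum}\label{as:solver}
  For $k\geq 0$, the estimate $\thhat_k$ lies in $\Cset$ and $\qhat_k,\rhat_k$
  are SPD. For $k\geq 1$,
  \begin{equation}\label{eq:stop}
    J_k(\thhat_k)\leq\min_{\theta\in\Cset}J_k(\theta)+\tfrac12\eta_k^2,
  \end{equation}
  where the tolerances $\eta_k\geq 0$ have a finite sum.
\end{assum}

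\begin{rem}\label{rm:solver}
  Proposition 10 of Ref.~\cite{maz} uses the fact that the Riemannian gradients
  along the RTR iteration tend to zero~\cite[Theorem 7.4.4]{absil}, and takes
  the limit of the iteration to be an interior point. Such a limit minimizes
  the convex function $J_k$, so in that situation Eq.~\eqref{eq:stop} holds
  after finitely many iterations for any $\eta_k>0$. Iterations that approach
  the boundary of $\Cset$ are analyzed neither there nor here, and
  Assumption~\ref{as:solver} asks for Eq.~\eqref{eq:stop} in that case too. It
  can always be enforced, for instance by finishing with projected gradient
  steps, since $J_k$ is a strongly convex quadratic. If $\epsilon=0$, adding a
  small multiple of $\I$ then makes the result SPD.
\end{rem}

\subsection{Comparison with recursive least squares}

Write $\|\theta\|_k=(\theta^TS_k\theta)^{1/2}$. The following statement is
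deterministic.

\begin{lem}\label{lm:compare}
  Under Assumption~\ref{as:solver}, if an RLS trajectory $z_k$ lies in $\Cset$
  for all large $k$, then $\|\thhat_k-z_k\|_k$ is bounded.
\end{lem}
\begin{proof}
  Since $\Psi_k\preceq\Psi_{k-1}$, any two vectors with difference
  $d=\theta-\theta'$ satisfy
  \begin{equation}\label{eq:nonexp}
    \|\Tmap_k(\theta)-\Tmap_k(\theta')\|_k^2
    = d^TS_{k-1}\Psi_kS_{k-1}d \leq \|d\|_{k-1}^2 .
  \end{equation}
  Up to an additive constant,
  $J_k(\theta)=\frac12\|\theta-\Tmap_k(\thhat_{k-1})\|_k^2$. Its minimizer
  $\bar{\theta}_k$ over the convex set $\Cset$ satisfies
  $\nabla J_k(\bar{\theta}_k)^T(\theta-\bar{\theta}_k)\geq 0$ for
  $\theta\in\Cset$. Hence
  \begin{equation}\label{eq:proj}
    \|\theta-\bar{\theta}_k\|_k^2
    \leq 2\big(J_k(\theta)-J_k(\bar{\theta}_k)\big)
    \leq \|\theta-\Tmap_k(\thhat_{k-1})\|_k^2, \qquad \theta\in\Cset .
  \end{equation}
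  Taking $\theta=\thhat_k$ gives $\|\thhat_k-\bar{\theta}_k\|_k\leq\eta_k$. For
  large $k$, taking $\theta=z_k=\Tmap_k(z_{k-1})$ and using
  Eq.~\eqref{eq:nonexp} gives
  $\|z_k-\bar{\theta}_k\|_k\leq\|z_{k-1}-\thhat_{k-1}\|_{k-1}$. Thus
  \[
    \|\thhat_k-z_k\|_k \leq \|\thhat_{k-1}-z_{k-1}\|_{k-1}+\eta_k ,
  \]
  and the $\eta_k$ are summable.
\end{proof}

\begin{rem}\label{rm:anchor}
  Eq.~\eqref{eq:cost} is centered at the previous constrained estimate,
  following Algorithm 1 of Ref.~\cite{maz}. The notation of that paper also
  allows it to be centered at $\thhat^{RLS}_{k-1}$, where $\thhat^{RLS}_k$ is
  the RLS trajectory started at $\thhat_0$. Eq.~\eqref{eq:proj} then gives
  $\|\thhat_k-z_k\|_k\leq\eta_k+\|\thhat^{RLS}_k-z_k\|_k$ when $z_k\in\Cset$,
  and the last term is nonincreasing by Eq.~\eqref{eq:nonexp}. So
  Lemma~\ref{lm:compare} and all results below hold for this reading too.
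  Moreover, Theorems~\ref{thm:cov} and~\ref{thm:main} use only
  $z_k=\thhat^{RLS}_k$. For this reading they therefore need
  Eq.~\eqref{eq:stop} only when the unconstrained minimizer of $J_k$ is an
  interior point of $\Cset$, which is the case considered
  in~\cite[Proposition 10]{maz}.
\end{rem}

\section{Stability Analysis}\label{sec:stab}

\subsection{Convergence of the noise covariance estimates}\label{sub:cov}

\begin{thm}\label{thm:cov}
  Let Assumptions~\ref{as:sys} and~\ref{as:solver} hold and let $D_k$ be
  persistently excited. Then $\qhat_k\to Q$ and $\rhat_k\to R$ with
  probability $1$.
\end{thm}
\begin{proof}
  Kolmogorov's strong law states that the sum of the first $k$ terms of an
  independent, zero mean sequence with bounded variances is $o(k)$ with
  probability $1$. By Eq.~\eqref{eq:noise}, it applies to $D_j^Te_j$ on each
  residue class modulo $L$. Hence $\sum_{j\leq k}D_j^Te_j=o(k)$ with
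  probability $1$. Fix such a sample path.

  By Eqs.~\eqref{eq:rls} and~\eqref{eq:pe}, the RLS trajectory $z_k$ started at
  $z_0=\thhat_0$ converges to $\theta^*$. Since $\theta^*$ is an interior
  point, $z_k\in\Cset$ for all large $k$. Lemma~\ref{lm:compare} now gives
  $|\thhat_k-z_k|\leq(\mu k)^{-1/2}\|\thhat_k-z_k\|_k\to 0$.
\end{proof}

\subsection{Convergence of the state error covariance matrix}\label{sub:state}

\begin{prop}\label{prop:stab}
  Let Assumption~\ref{as:sys} hold. Suppose that, on a given sample path,
  $\qhat_k$ and $\rhat_k$ are bounded and $\qhat_k,\rhat_k\succeq a\I$ for some
  $a>0$ and all $k$. Then $\phat_k$ and $\khat_k$ are bounded and the AKF is
  exponentially stable on that path.
\end{prop}
\begin{proof}
  Regard $\qhat_k$ and $\rhat_k$ as fixed sequences. Consider a copy of
  Eq.~\eqref{eq:sys} whose initial state and noises are new independent, zero
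  mean Gaussian vectors with CMs $\phat_0$, $\qhat_k$ and $\rhat_k$.
  Eq.~\eqref{eq:akf} is the Kalman filter of this copy, so every linear
  predictor of $x_k$ from $y_0,\ldots,y_{k-1}$ has error CM
  $\succeq\phat_k$~\cite{kalman}. For $k\geq m$, the predictor
  $\phi_{k,k-m}\check{x}_{k-m}$ has the error
  \[
    \phi_{k,k-m}(x_{k-m}-\check{x}_{k-m})+\sum_{j=k-m}^{k-1}\phi_{k,j+1}w_j ,
  \]
  whose CM is bounded by Proposition~\ref{prop:window}. Hence
  $\phat_k\preceq\beta\I$ for some $\beta>a$ and all $k$. Since
  $\rhat_k\succeq a\I$, the gains are bounded as well.

  Eq.~\eqref{eq:akf} gives $\phat_{k+1}\succeq a\I$ and
  $\ahat_k\phat_k\ahat_k^T\preceq\phat_{k+1}-a\I\preceq(1-a/\beta)\phat_{k+1}$.
  Iterating, for $k\geq j\geq 1$,
  \[
    a\,\hat{\Phi}_{k,j}\hat{\Phi}_{k,j}^T
    \preceq \hat{\Phi}_{k,j}\phat_j\hat{\Phi}_{k,j}^T
    \preceq (1-a/\beta)^{k-j}\beta\I .
  \]
  The case $j=0$ follows from $\hat{\Phi}_{k,0}=\hat{\Phi}_{k,1}\ahat_0$.
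\end{proof}

The main result can now be proved.

\begin{thm}\label{thm:main}
  Let Assumptions~\ref{as:sys} and~\ref{as:solver} hold and let $D_k$ be
  persistently excited. Then, with probability $1$, the AKF is exponentially
  stable and $\phat_k-P_k\to 0$.
\end{thm}
\begin{proof}
  Fix a sample path on which the limits in Theorem~\ref{thm:cov} hold. A
  sequence of SPD matrices with an SPD limit is bounded and uniformly positive
  definite, so Proposition~\ref{prop:stab} applies to the AKF. With the
  constant sequences $Q$ and $R$, it also applies to the optimal filter.

  The definition of the gain is equivalent to
  $\ahat_k\phat_kH_k^T=\khat_k\rhat_k$. Since $\ahat_k-A_k=(K_k-\khat_k)H_k$,
  it follows that
  $\ahat_k\phat_k(\ahat_k-A_k)^T+\khat_k\rhat_k(\khat_k-K_k)^T=0$. Subtracting
  this from Eq.~\eqref{eq:akf} gives the first identity below. Exchanging the
  two filters and transposing gives the second.
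  \begin{align*}
    \phat_{k+1} &= \ahat_k\phat_kA_k^T+\khat_k\rhat_kK_k^T+\qhat_k, \\
    P_{k+1} &= \ahat_kP_kA_k^T+\khat_kRK_k^T+Q .
  \end{align*}
  The difference $\Delta_k=\phat_k-P_k$ therefore satisfies
  \begin{equation}\label{eq:diff}
    \Delta_{k+1}=\ahat_k\Delta_kA_k^T+\Gamma_k, \qquad
    \Gamma_k=\khat_k(\rhat_k-R)K_k^T+\qhat_k-Q .
  \end{equation}
  The gains are bounded, so $\Gamma_k\to 0$. Both filters are exponentially
  stable, so for some $\rho<1$,
  \[
    \|\Delta_k\|\leq c\rho^k\|\Delta_0\|
    +c\sum_{j=0}^{k-1}\rho^{k-1-j}\|\Gamma_j\|\to 0. \qedhere
  \]
\end{proof}

\begin{rem}
  By uniform continuity, the differences between the gains and between the
  posterior CMs of the two filters also tend to zero. Ref.~\cite{maz} considers
  a third sequence,
  $\tilde{P}_{k+1}=\ahat_k\tilde{P}_k\ahat_k^T+\khat_kR\khat_k^T+Q$. The
  difference $\phat_k-\tilde{P}_k$ obeys Eq.~\eqref{eq:diff} with
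  $\ahat_k,\khat_k$ in place of $A_k,K_k$, so it tends to zero as well.
\end{rem}

\subsection{Stability without persistent excitation}\label{sub:nope}

Without excitation, the RLS trajectory started at $\thhat_0$ may never become
feasible. However, Lemma~\ref{lm:compare} allows any RLS trajectory. By
Eq.~\eqref{eq:rls}, the one started at the true value at time $N$ is
$\theta^*+X_{N,k}$, where
\[
  X_{N,k}=\Psi_k\sum_{j=N+1}^kD_j^Te_j .
\]
Kolmogorov's chaining argument (cf.~\cite[Section 10]{bill}) shows that it
stays close to $\theta^*$ for a suitable $N$.

\begin{lem}\label{lm:max}
  Under Assumption~\ref{as:sys}, $\inf_N\sup_{k\geq N}|X_{N,k}|=0$ with
  probability $1$.
\end{lem}
\begin{proof}
  For independent, zero mean vectors $\xi_j$, expanding the fourth power gives
  $E|\sum_j\xi_j|^4\leq 3\big(\sum_j(E|\xi_j|^4)^{1/2}\big)^2$. Applying this
  on each residue class in Eq.~\eqref{eq:noise} shows that
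  $E|\sum_jB_je_j|^4\leq c\,(\Tr\sum_jB_jB_j^T)^2$ for any finitely many
  deterministic matrices $B_j$.

  For $N\leq i\leq k$, the increment $X_{N,k}-X_{N,i}$ is such a sum, with
  $B_j=(\Psi_k-\Psi_i)D_j^T$ for $N<j\leq i$ and $B_j=\Psi_kD_j^T$ for
  $i<j\leq k$. Here
  \[
    \sum_jB_jB_j^T\preceq(\Psi_i-\Psi_k)S_i(\Psi_i-\Psi_k)
    +\Psi_k(S_k-S_i)\Psi_k=\Psi_i-\Psi_k .
  \]
  With $t_k=\Tr\,\Psi_k$, which decreases to a limit $t_\infty\geq 0$, this
  gives
  \begin{equation}\label{eq:incr}
    E|X_{N,k}-X_{N,i}|^4\leq c\,(t_i-t_k)^2 .
  \end{equation}

  Let $\delta_N=t_N-t_\infty$. If $\delta_N=0$, then all $X_{N,k}$ vanish and
  there is nothing to prove. Otherwise, partition $[t_\infty,t_N]$ into $2^r$
  intervals by halving $r$ times, and let $\pi_r(k)$ be the least $i\geq N$ for
  which $t_i$ lies in the same interval as $t_k$. Then
  $X_{N,\pi_0(k)}=X_{N,N}=0$. Since $N\leq\pi_r(k)\leq k$, one has
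  $t_{\pi_r(k)}=t_k$ for large $r$, and then $X_{N,\pi_r(k)}=X_{N,k}$ with
  probability $1$. Thus $X_{N,k}$ is the sum over $r\geq 1$ of the increments
  $X_{N,\pi_r(k)}-X_{N,\pi_{r-1}(k)}$. As $k$ varies, there are at most $2^r$
  such increments at level $r$. By Eq.~\eqref{eq:incr}, each has fourth moment
  at most $c\,4^{-r}\delta_N^2$. Bounding the largest fourth power at each
  level by the sum of all of them,
  \[
    E\sup_{k\geq N}|X_{N,k}|
    \leq\sum_{r\geq 1}\big(c\,2^{-r}\delta_N^2\big)^{1/4}
    \leq c\sqrt{\delta_N}.
  \]
  Since $\delta_N\to 0$, the infimum in the statement has expectation zero.
\end{proof}

\begin{thm}\label{thm:nope}
  Under Assumptions~\ref{as:sys} and~\ref{as:solver}, the following hold with
  probability $1$.
  \begin{enumerate}
  \item[(i)] The estimates $\qhat_k$ and $\rhat_k$ are bounded. If
  $\epsilon>0$, the AKF is exponentially stable.
  \item[(ii)] If $\lambda_{\min}(S_k)\to\infty$, the conclusions of
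  Theorems~\ref{thm:cov} and~\ref{thm:main} hold.
  \end{enumerate}
\end{thm}
\begin{proof}
  Fix a sample path as in Lemma~\ref{lm:max}. Let $\gamma>0$ be so small that
  $\Cset$ contains the closed ball of radius $\gamma$ about $\theta^*$, and
  choose $N$ with $\sup_{k\geq N}|X_{N,k}|\leq\gamma$. Lemma~\ref{lm:compare},
  applied to $z_k=\theta^*+X_{N,k}$, gives
  \[
    |\thhat_k-\theta^*|\leq\gamma+c\,\lambda_{\min}(S_k)^{-1/2},
    \qquad k\geq N,
  \]
  where $c$ depends on the path and on $N$. Since $S_k\succeq S_0$, the
  estimates are bounded, and Proposition~\ref{prop:stab} with $a=\epsilon$
  completes (i). In case (ii), letting $k\to\infty$ and then $\gamma\to 0$
  shows that $\thhat_k\to\theta^*$. The proof of Theorem~\ref{thm:main} uses
  excitation only through this limit.
\end{proof}

The condition in (ii) is the classical one for strong consistency of
unconstrained least squares with deterministic regressors~\cite{at, lrw}.

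\section{Conclusion}\label{sec:conc}

The convergence theorem for the adaptive Kalman filter of Ref.~\cite{maz} has
been derived from the strong law of large numbers, a comparison with recursive
least squares, and a linear recursion for the difference of two Riccati
sequences. Under Assumptions~\ref{as:sys} and~\ref{as:solver} and persistent
excitation, both the noise CM estimates and the state error CM converge with
probability one. The comparison uses only the convexity of the feasible set, so
the results apply to any solver that meets the stopping criterion. Whether the
RTR iteration always meets it unaided near the boundary of that set is a
question about the solver that is left open.

\end{document}
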